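# Self-Balancing Stratified Regeneration: Edge Sums at a Cost Independent of Graph Size and Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate a sum over the edges of a huge graph by local queries from one seed, when the edges are grouped into $R$ strata of unknown sizes. Teixeira et al. introduced the Ripple estimator for this task and proved it consistent, without bounding the work needed for a given accuracy. We show that the work is governed by one quantity, the *stratified resistance* $h$. It is the least energy of a flow out of the seed when each edge has resistance equal to the size of its stratum.

Given $H\ge\max\{h,1\}$, our estimator Tide reaches relative error $\epsilon$ with $O(R^3H\epsilon^{-2}\log(RH/\epsilon))$ queries. This bound does not depend on the size of the graph, its degrees or any mixing time. With other parameters Tide uses $O(R^2H\epsilon^{-2}\log|\mathcal E|)$ queries, and we prove that every algorithm needs $\Omega(R^2H\epsilon^{-2}/\log^4R)$. We also give bounded-degree graphs on which Tide is polynomial in $R$, while Ripple and every other sequential method are exponential.

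**Keywords:** Markov chain Monte Carlo, regenerative sampling, stratification, effective resistance, query complexity, subgraph counting

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected simple graph that is too large to read, and let $f:\mathcal E\to\mathbb R^p$ be nonzero. We want to estimate

$$\mu=\sum_{e\in\mathcal E}f(e)\tag{1}$$

to within $\epsilon\|f\|_1$ in Euclidean norm, where $\|f\|_1=\sum_e\|f(e)\|$. For scalar $f\ge0$ this is relative error $\epsilon$. The case $f\equiv1$ counts the edges.

**Assumption 1 (Stratified Query Model).** The edge set is covered by *strata* $\mathcal J_1,\dots,\mathcal J_R$, which may overlap. We are given $R$ and a seed vertex $x_0$, but not the sizes $n_r=|\mathcal J_r|$. We may query the seed or any vertex returned by an earlier query. A query at $x$ returns the edges at $x$, with their endpoints, their $f$-values and the strata containing them.

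Without strata, estimating the size of a graph takes a number of queries polynomial in that size (Kanade et al. 2017; Ben-Hamou et al. 2018). Teixeira et al. (2020) proposed stratification as a way around this barrier. Their estimator, Ripple, processes the strata in order and runs short random walk tours in each. They report results on state spaces of size $10^{43}$.

Their analysis proves consistency, bounds the bias of one stage in terms of the errors it inherits, and bounds the running time for a fixed number of tours. It does not bound the number of tours that an accurate answer requires. So the question behind the method remains: *which stratifications make (1) cheap to estimate, and how cheap?*

**Contributions.** We answer this in terms of the stratified resistance $h$ (Definition 3). Let $H\ge\max\{h,1\}$ be known.

* **A guarantee free of size and mixing (Theorem 1).** Tide estimates (1) with $O(R^3H\epsilon^{-2}\log(RH/\epsilon))$ queries. The only hypothesis is that one flow of low energy exists. The algorithm is not told the flow, which may cross the strata in any order. If any fixed weighting of the strata would make tours efficient, then $h$ is small (Proposition 1), and Tide is efficient without knowing that weighting.
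* **The query complexity, up to logarithms (Theorems 1 and 2).** Given $M\ge\max\{|\mathcal E|,R,2\}$, Tide needs only $O(R^2H\epsilon^{-2}\log M)$ queries. Every algorithm needs $\Omega(R^2H\epsilon^{-2}/\log^4R)$, even to count the edges of a tree. With the $n_r$ known to constant factors, $O(RH\epsilon^{-2})$ queries suffice. Up to logarithms, then, not knowing the sizes costs exactly a factor $R$ over that bound.
* **Sequential processing can be exponentially worse (Theorem 3).** On some graphs of maximum degree 7, stratified by distance from the seed, Tide uses $O(R^4\epsilon^{-2})$ queries and Ripple needs $2^{\Omega(R)}$.

Proofs are in Appendices B–D.

## 2 Background and Prior Work

### 2.1 Regenerations of a Weighted Walk

We use random walks that discount stratum $r$ by a weight $a_r$. The value $a_r=\infty$ switches the stratum off.

**Definition 1 (Weighted Tour).** For $a\in(0,\infty]^R$, define the conductances

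$$c_a(e)=\sum_{r:\,e\in\mathcal J_r}\frac1{a_r},\qquad c_a(x)=\mathbf 1\{x=x_0\}+\sum_{e\ni x}c_a(e).$$

An *$a$-tour* starts at $x_0$. From a vertex $x$ it crosses the edge $e\ni x$ with probability $c_a(e)/c_a(x)$. At $x_0$ it ends with the remaining probability $1/c_a(x_0)$.

Let $\mathcal X$ list some or all of the visits made by $m$ independent $a$-tours, with multiplicity. The *tour estimate* is

$$\hat\mu_a(\mathcal X;f)=\frac1{2m}\sum_{x\in\mathcal X}\frac1{c_a(x)}\sum_{e\ni x}f(e).\tag{2}$$

**Definition 2 (Flow).** The *target distribution* is $\sigma(x)=\sum_{e\ni x}\|f(e)\|/(2\|f\|_1)$. A *flow* is an antisymmetric function $\theta$ on oriented edges whose net inflow at each vertex $x$ is $\sigma(x)-\mathbf 1\{x=x_0\}$. For finite $a$, let

$$\mathcal R_a=\min_\theta\sum_e\frac{\theta(e)^2}{c_a(e)}.$$

The next lemma is standard electrical network theory (see Lyons and Peres 2016). We include its proof.

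**Lemma 1 (Tour Estimate).**

(a) *For every $a$, every $g:\mathcal E\to[0,\infty)$ and every rule for choosing $\mathcal X$, we have $\mathbb E\,\hat\mu_a(\mathcal X;g)\le\sum_eg(e)$.*

(b) *If $a$ is finite and $\mathcal X$ contains all visits, then (2) is unbiased, a tour makes $\Lambda_a=1+2\sum_rn_r/a_r$ visits on average, and*

$$\mathbb E\|\hat\mu_a(\mathcal X;f)-\mu\|^2\le\frac{2(1+\mathcal R_a)}m\,\|f\|_1^2.$$

### 2.2 Sequential Stratification

With equal weights, the mean tour length grows in proportion to $|\mathcal E|$. Avrachenkov et al. (2016) shorten tours by contracting an explored set into a supernode, and Ripple repeats this contraction.

Ripple takes a function $\rho:\mathcal V\to\{1,\dots,R\}$ and places the edge $uv$ in stratum $\min\{\rho(u),\rho(v)\}$. Stage $r$ contracts the vertices with $\rho<r$. It then runs tours through the vertices with $\rho=r$ and their neighbors, starting from states saved in earlier stages. The stratification is *ergodicity-preserving* if the graph walked in each stage is connected.

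Our upper bounds allow any strata. Our lower bounds hold even for ergodicity-preserving stratifications, with $\rho$ revealed on every returned vertex.

## 3 Self-Balancing Stratified Regenerations

### 3.1 Stratified Resistance

**Definition 3 (Stratified Resistance).** Let $n(e)$ be the size of the smallest stratum containing $e$. Then

$$h=\min_\theta\sum_{e\in\mathcal E}n(e)\,\theta(e)^2,$$

where $\theta$ ranges over flows.

A unit of flow spread evenly over a stratum costs at most $1$, however large the stratum is. Adding strata never increases $h$. Several candidate stratifications can therefore be pooled, and a flow may use different ones on different parts of its route.

**Proposition 1 (Bounds on $h$).**

(a) *Let $\Gamma$ be a random walk without repeated edges from $x_0$ to a vertex with law $\sigma$. It need not be Markovian or efficiently samplable. If $\Pr[e\in\Gamma]\le\kappa/n(e)$ for all $e$, then $h\le\kappa\,\mathbb E|\Gamma|$.*

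(b) *Let $f\ge0$ be scalar. For finite $a$, let $V_a=\Lambda_a\,\mathbb E[\hat\mu_a^2]/\mu^2$ be the mean length of one tour times the relative second moment of its estimate. Then*

$$2h\le\inf_aV_a\le2(2R+1)(1+h).$$

(c) *For finite $a$, let the non-stopping walk with edge conductances $c_a$ have stationary law $\pi$ and relaxation time $\tau=1/(1-\lambda_2)$. Then*

$$h\le\frac\tau2\Big(\frac1{\pi(x_0)}+\sum_x\frac{\sigma(x)^2}{\pi(x)}\Big).$$

By (b), $h$ measures the cost of the best weighted tour estimator, up to a factor $O(R)$ when $h\ge1$. By (c), $h$ is small whenever some weighting mixes rapidly and gives reasonable mass to the seed and the target.

The converse of (c) fails. Take $f\equiv1$ and attach to the seed a path of $t=\lfloor|\mathcal E|^{1/2}\rfloor$ edges, as a new stratum. Each new edge carries flow at most $t/|\mathcal E|$, so $h$ grows by at most $1$. Inside the path every weighted walk is a simple random walk, so every weighting has relaxation time $\Omega(|\mathcal E|)$.

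### 3.2 The Tide Estimator

If we knew the sizes to constant factors, Lemma 1 with $a_r\approx n_r$ would solve the problem in $O(RH\epsilon^{-2})$ expected queries. We cannot hope to learn all the sizes, because a small $h$ allows most of a stratum to be out of reach. Tide rests on three observations instead.

1. **Underestimates are safe.** Lowering $a_r$ only lowers $\mathcal R_a$. By Lemma 1(a), truncated tours never overestimate $n_r$ in expectation.
2. **Long tours improve the weights.** If the tours exceed their budget, the visits already made raise the weights by a constant factor in total.
3. **A fast-growing stratum can be switched off.** This could block the unknown flow. But if the block matters, the edges seen along the tours reveal the stratum's size to within a polynomial factor. Its estimate then has little room left to grow, so it is not switched off again.

Fix $H\ge1$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/11)$. Tide runs $P$ epochs of $K$ rounds each, with

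$$m=\Big\lceil\frac{32H}{\delta\epsilon^2}\Big\rceil,\quad\beta=\frac\delta R,\quad T=\Big\lceil\frac{2m}\beta\Big\rceil,\quad K=\Big\lceil\frac{R\ln B}\delta\Big\rceil,\quad N=PK.$$

There are two settings for $P$ and the threshold $B$.

* *Size-free setting.* Take $P=\lceil R/\delta\rceil$. Let $B\ge8$ be the least integer with $B\ge2mR^2N^2/(\epsilon\delta^2)$.
* *Bounded setting.* Given $M\ge\max\{|\mathcal E|,R,2\}$, take $P=1$. Let $B\ge8$ be the least integer with $B\ge MRN/\delta$.

Since $N$ grows only logarithmically with $B$, these integers exist. They satisfy $\ln B=O(\log\frac{RH}{\epsilon\delta})$ and $\ln B=O(\log\frac M\delta)$, respectively.

**Algorithm 1 (Tide).**

1. Set $z_r\leftarrow1$ for all $r$. Select one of the $N$ rounds uniformly at random.
2. At the start of each epoch, set $s\leftarrow z$ and $a\leftarrow z$. Then perform the following round $K$ times.
   * Run $m$ independent $a$-tours. Abandon them once they have made $T$ visits in total to vertices other than $x_0$. Let $\mathcal X$ list the visits made.
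   * If this is the selected round, store $\hat\mu=\hat\mu_a(\mathcal X;f)$.
   * For all $r$, compute $\hat n_r=\hat\mu_a(\mathcal X;\mathbf 1_{\mathcal J_r})$ and set $z_r\leftarrow z_r+\hat n_r/N$.
   * For all $r$: if $\hat n_r>Bs_r$, *suspend* stratum $r$ by setting $a_r\leftarrow\infty$. Otherwise set $a_r\leftarrow(1-\beta)a_r+\beta\hat n_r$.
3. Return $\hat\mu$.

A suspended stratum stays suspended until the epoch ends. Its estimate $\hat n_r$ is still computed, since (2) counts the edges incident to visited vertices.

**Theorem 1 (Upper Bound).** *If $h\le H$, then in either setting $\|\hat\mu-\mu\|\le\epsilon\|f\|_1$ with probability at least $1-11\delta$. The number of queries is always*

$$O\Big(\frac{R^3H}{\delta^4\epsilon^2}\log\frac{RH}{\epsilon\delta}\Big)\ \text{ in the size-free setting},\qquad O\Big(\frac{R^2H}{\delta^3\epsilon^2}\log\frac M\delta\Big)\ \text{ in the bounded setting}.$$

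*For scalar $f\ge0$ we have $\mathbb E\hat\mu\le\mu$, whether or not $h\le H$.*

With $\delta=1/44$ the success probability is $3/4$, and the usual median argument raises it at logarithmic cost. Besides the current neighborhood and the output, Tide stores $O(R)$ numbers. The tours of a round can run in parallel against a shared visit counter, because the proof does not depend on how they are interleaved.

Tide also samples. For scalar $f\ge0$, the output $\hat\mu$ is a sum of nonnegative terms indexed by edges. Choose one term with probability proportional to its value, or any edge if $\hat\mu=0$.

**Corollary 1 (Sampling).** *If $h\le H$, the law of the chosen edge is within total variation distance $11\delta+2\epsilon$ of $f/\mu$.*

**Remark 1.** Theorem 1 extends to graphs with edge weights $w(e)\ge1$, the setting of general reversible chains. Let $n_r$ be the weight of $\mathcal J_r$, multiply $c_a(e)$ by $w(e)$, divide each term of Definition 3 by $w(e)$, and compute $\hat n_r$ from $w\mathbf 1_{\mathcal J_r}$. The proof is unchanged, with $M$ now bounding the total weight. The size-free bound does not depend on the weights.

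## 4 Applying Tide to Count Subgraphs

Let $G$ be a connected input graph with diameter $D$ and at least $k\ge3$ vertices. Let $\mathcal C^{(k)}$ be the vector counting its connected induced $k$-vertex subgraphs by isomorphism type, and let $Z_k$ be their total number.

Following Wang et al. (2014), take $\mathcal G$ to be the *higher-order network*. Its vertices are the connected $(k-1)$-sets of $G$, and two are adjacent when they share $k-2$ vertices. They show that this graph is connected.

A connected $k$-set $S$ with $j$ non-cut vertices equals $u\cup v$ for exactly $\gamma(S)=\binom j2\ge1$ edges $uv$. Let $f(uv)$ be the unit vector of the type of $u\cup v$, divided by $\gamma(u\cup v)$. Then $\mu=\mathcal C^{(k)}$ and $\|f\|_1=Z_k$. The target $\sigma$ is the law of a uniform connected $k$-set with a uniform non-cut vertex removed.

The distance-based stratification of Teixeira et al. has $R=O(kD)$, so Theorem 1 gives the following.

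**Corollary 2.** *Suppose that stratification has $h\le H$ for a seed subgraph, with $H\ge1$. Then with probability $3/4$, Tide returns $\hat{\mathcal C}$ satisfying $\|\hat{\mathcal C}-\mathcal C^{(k)}\|\le\epsilon Z_k$. It makes $O(k^3D^3H\epsilon^{-2}\log(kDH/\epsilon))$ queries to the higher-order network.*

This is a finite-sample guarantee with no dependence on $Z_k$ and no reservoirs of saved states. It is conditional on $H$. One should not expect a polynomial $H$ on all inputs, since approximately sampling connected induced subgraphs of a given size is intractable unless $\mathrm{RP}=\mathrm{NP}$ (Read-McFarland and Štefankovič 2020).

## 5 Lower Bounds

### 5.1 The Cost of Unknown Sizes

**Theorem 2 (Lower Bound).** *There are constants $c>0$ and $R_0$ such that the following holds for all $R\ge R_0$, $H\ge22$ and $\epsilon\in(0,1/5]$. Suppose an algorithm estimates $|\mathcal E|$ to relative error $\epsilon$, with probability at least $2/3$, on every instance with at most $R$ strata and $h\le H$. Then its worst-case number of queries is at least*

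$$c\,\frac{R^2H}{\epsilon^2\log^4R}.$$

*This holds even for trees with $(RH/\epsilon)^{O(1)}$ edges and ergodicity-preserving stratifications.*

In the hard instances, the flow is shared among about $R/\log R$ hidden routes, so each route can be very slow. The stratum sizes would tell a walker which way to turn at each fork. Without them, an algorithm must open on the order of $R/\log^2R$ slow forks before the stratum labels can guide it.

### 5.2 The Cost of a Fixed Order

Call an algorithm *sequential* if, after querying a vertex $x$, it never queries a vertex $y$ with $\rho(y)\le\rho(x)-2$. When $\rho$ is one plus the distance from the seed, Ripple is sequential: stage $r$ queries only vertices with $\rho\in\{r,r+1\}$.

**Theorem 3 (Separation).** *For each $t\ge8$ there is a family of graphs of maximum degree 7, stratified by distance from the seed, with $R\le3t$, $\log|\mathcal E|=O(t)$, and $h\le48t$ for $f\equiv1$. On this family:*

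(a) *Tide estimates $|\mathcal E|$ to relative error $\epsilon$, with probability $3/4$, in $O(t^4\epsilon^{-2})$ queries.*

(b) *A sequential algorithm that achieves relative error $1/2$ with probability $2/3$ needs at least $2^t/3$ queries.*

In these graphs every vertex other than the seed has a neighbor in the previous stratum, so Ripple's tours have bounded mean length. Short tours therefore do not imply an accurate estimate.

## 6 Related Work

**Learning stratum weights.** Weighting strata by their inverse sizes is the idea of multicanonical sampling (Berg and Neuhaus 1992) and of Wang and Landau (2001). Our running-average update is close to self-healing umbrella sampling (Marsili et al. 2006) and to flatPERM (Prellberg and Krawczyk 2004). Adapting a chain at regeneration times is due to Gilks et al. (1998). Fort et al. (2015, 2017) prove asymptotic convergence of the Wang–Landau and self-healing schemes when the proposal density is bounded below. Dinner et al. (2020) and Lee et al. (2026) analyze the error of umbrella sampling. Tide differs in that its weights need never converge. To our knowledge, the suspension argument that removes the dependence on size is new.

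**Approximate counting.** Sinclair and Jerrum (1989) and Jerrum et al. (2004) learn weights in stages and need rapid mixing at every stage. Guo et al. (2025) and He et al. (2026) analyze annealing through transport costs, which are related to our flow energy. Their transport follows a curve of distributions given to the algorithm, whereas our flow is unknown and may revisit strata. Chen (1992) stratified Knuth's (1975) tree-size estimator. Hiding mass behind a random leaf, as we do in Theorem 2, goes back to Stockmeyer (1985). The added difficulty here is to hide it while keeping $h$ small. Theorem 3 uses a variant of the glued trees of Childs et al. (2003).

**Subgraph counting.** Bressan (2021) bounds the mixing time of an unstratified subgraph walk and gives samplers with $k^{O(k)}$ dependence on $k$. Those worst-case results complement the instance-dependent Corollary 2.

## 7 Conclusions

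One flow of low stratified energy is enough to estimate an edge sum, at a cost independent of the size of the graph and of its mixing time. The query complexity is $R^2H/\epsilon^2$ up to a factor $O(\log M\cdot\log^4R)$, and attaining even a polynomial bound can require revisiting earlier strata.

One gap remains. For bounds with no dependence on $|\mathcal E|$ at all, we have determined the exponents of $H$ and $\epsilon$, but we have only placed the exponent of $R$ between 2 and 3.

## References

* Avrachenkov K, Ribeiro B, Sreedharan JK (2016). Inference in OSNs via lightweight partial crawls. *SIGMETRICS*.
* Ben-Hamou A, Oliveira RI, Peres Y (2018). Estimating graph parameters via random walks with restarts. *SODA*.
* Berg BA, Neuhaus T (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* 68.
* Bressan M (2021). Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102.
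* Chen PC (1992). Heuristic sampling: a method for predicting the performance of tree searching programs. *SIAM J. Comput.* 21.
* Childs AM, Cleve R, Deotto E, Farhi E, Gutmann S, Spielman DA (2003). Exponential algorithmic speedup by a quantum walk. *STOC*.
* Dinner AR, Thiede E, Van Koten B, Weare J (2020). Stratification as a general variance reduction method for Markov chain Monte Carlo. arXiv:1705.08445.
* Fort G, Jourdain B, Kuhn E, Lelièvre T, Stoltz G (2015). Convergence of the Wang–Landau algorithm. *Math. Comp.* 84.
* Fort G, Jourdain B, Lelièvre T, Stoltz G (2017). Self-healing umbrella sampling: convergence and efficiency. *Stat. Comput.* 27.
* Gilks WR, Roberts GO, Sahu SK (1998). Adaptive Markov chain Monte Carlo through regeneration. *JASA* 93.
* Guo W, Tao M, Chen Y (2025). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.
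* He Y, Jiang T, Lei Z, Wang S, Zhang C (2026). Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.
* Jerrum M, Sinclair A, Vigoda E (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51.
* Kanade V, Mallmann-Trenn F, Verdugo V (2017). How large is your graph? arXiv:1702.03959.
* Knuth DE (1975). Estimating the efficiency of backtrack programs. *Math. Comp.* 29.
* Lee H, Santana-Gijzen M, Weare J (2026). Sampling with collective variables: relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.
* Lyons R, Peres Y (2016). *Probability on Trees and Networks*. Cambridge University Press.
* Marsili S, Barducci A, Chelli R, Procacci P, Schettino V (2006). Self-healing umbrella sampling. *J. Phys. Chem. B* 110.
* Prellberg T, Krawczyk J (2004). Flat histogram version of the pruned and enriched Rosenbluth method. *Phys. Rev. Lett.* 92.
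* Read-McFarland A, Štefankovič D (2020). The hardness of sampling connected subgraphs. *LATIN*.
* Sinclair A, Jerrum M (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.* 82.
* Stockmeyer L (1985). On approximation algorithms for #P. *SIAM J. Comput.* 14.
* Teixeira CHC, Kakodkar M, Dias V, Meira W, Ribeiro B (2020). Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. arXiv:2012.03879.
* Wang F, Landau DP (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86.
* Wang P, Lui JCS, Ribeiro B, Towsley D, Zhao J, Guan X (2014). Efficiently estimating motif statistics of large networks. *ACM TKDD* 9.

## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal J_r$, $n_r$ | A stratum and its size |
| $n(e)$ | Size of the smallest stratum containing $e$ |
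| $a$, $c_a$, $\Lambda_a$ | Weights, conductances and mean tour length |
| $\sigma$, $\theta$ | Target distribution and a flow to it |
| $\mathcal R_a$ | Least flow energy under conductances $c_a$ |
| $h$, $H$ | Stratified resistance and the given bound on it |
| $m$, $T$ | Tours per round and visit budget per round |
| $K$, $P$, $N$ | Rounds per epoch, epochs and total rounds |
| $\beta$, $B$ | Averaging rate and suspension threshold |

## B Proofs for Section 2

**Proof of Lemma 1.** Write $c=c_a$. Let $U$ be the set of vertices reachable from $x_0$ along edges of positive conductance. Define a symmetric matrix $L$ on $U$ by $L(x,x)=c(x)$ and $L(x,y)=-c(xy)$ for each edge $xy$. Then

$$v^\top Lv=v(x_0)^2+\sum_ec(e)(\nabla v(e))^2,$$

so $L$ is positive definite.

The substochastic transition matrix of a tour is $I-\operatorname{diag}(c)^{-1}L$. Started at $x$, the walk therefore visits $y$ an expected $L^{-1}(x,y)c(y)$ times, counting time zero. Since $L\mathbf 1=\mathbf 1_{x_0}$, we have $L^{-1}(x_0,y)=1$. So a tour visits each $y\in U$ an expected $c(y)$ times.

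Part (a) follows, because restricting to $U$ and omitting visits only remove nonnegative terms. If $a$ is finite, then $U=\mathcal V$, which gives unbiasedness and the mean length $\sum_xc(x)=\Lambda_a$.

For the variance, let $X_1,X_2,\dots$ be one tour. Put $\psi=\sigma/c$ and $S=\sum_i\psi(X_i)$. The estimate from this tour has norm at most $\|f\|_1S$, with equality for scalar $f\ge0$. By the Markov property,

$$\mathbb E\sum_{i\le j}\psi(X_i)\psi(X_j)=\sum_{x,y}c(x)\psi(x)L^{-1}(x,y)c(y)\psi(y)=\sigma^\top L^{-1}\sigma.$$

Let $v=L^{-1}\sigma$. Then $v(x_0)=1$ and $\sigma^\top L^{-1}\sigma=1+\sum_ec(\nabla v)^2$. For any flow $\theta$, summation by parts gives

$$\sum_e\theta\,\nabla v=\sigma^\top v-v(x_0)=\sum_ec(\nabla v)^2.\tag{3}$$

By Cauchy–Schwarz, $\sum_ec(\nabla v)^2\le\sum_e\theta^2/c$. Equality holds for $\theta=c\nabla v$, which is a flow because $Lv=\sigma$. Thus $\sum_ec(\nabla v)^2=\mathcal R_a$, and

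$$1+\mathcal R_a\le\mathbb ES^2\le2(1+\mathcal R_a).\tag{4}$$

Averaging $m$ independent tours proves (b). ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 1

(a) The expected signed indicator of $\Gamma$ is a flow with $|\theta(e)|\le\Pr[e\in\Gamma]$. Hence $h\le\sum_en(e)\Pr[e\in\Gamma]^2\le\kappa\,\mathbb E|\Gamma|$.

(b) Let $\Lambda'=\Lambda_a-1=2\sum_rn_r/a_r$. Every stratum containing $e$ has $n_r\ge n(e)$, so $c_a(e)\le\Lambda'/(2n(e))$. Therefore

$$h\le\Lambda'\mathcal R_a/2.\tag{5}$$

Together with (4), this gives $V_a\ge\Lambda_a\mathcal R_a\ge2h$. For $a_r=\max\{n_r,1\}$ we have $\Lambda_a\le2R+1$ and $\mathcal R_a\le h$, and (4) gives the upper bound.

(c) Take $v$ as in Appendix B. The Poincaré inequality gives $\operatorname{Var}_\pi v\le\tau\mathcal R_a/\Lambda'$. The signed measure $\sigma-\mathbf 1_{x_0}$ has total mass zero, so (3) and Cauchy–Schwarz give

$$\mathcal R_a^2\le\operatorname{Var}_\pi v\cdot\sum_x\frac{(\sigma(x)-\mathbf 1\{x=x_0\})^2}{\pi(x)}\le\frac{\tau\mathcal R_a}{\Lambda'}\Big(\frac1{\pi(x_0)}+\sum_x\frac{\sigma(x)^2}{\pi(x)}\Big).$$

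Now apply (5). ∎

### C.2 Proof of Theorem 1

By Lemma 1(a), every round satisfies

$$\mathbb E[\hat n_r\mid\text{earlier rounds}]\le n_r.\tag{6}$$

An empty stratum has $\hat n_r=0$ and is never suspended.

Put $\eta=\epsilon\delta/(2mR)$. We say that a round

* *overflows* if it reaches $T$ visits to vertices other than $x_0$;
* is *revealing* if some stratum $r$, already suspended when the round begins, has $\hat n_r\ge\eta n_r$;
* is *inaccurate* if $\|\hat\mu_a(\mathcal X;f)-\mu\|>\epsilon\|f\|_1$.

We show that few rounds overflow, that few are revealing, and that the others are rarely inaccurate.

**Lemma 2.** *At most $5\delta K$ rounds of any epoch overflow.*

*Proof.* A finite weight $a_r$ is a convex combination of $s_r$ and numbers at most $Bs_r$, so $a_r\le Bs_r$. Define

$$\Phi=\sum_r\ln\min\{a_r/s_r,\,B\}.$$

It equals $0$ at the start of the epoch and never exceeds $R\ln B$. In one round each term changes by at least $\ln(1-\beta)\ge-2\beta$, so $\Phi$ drops by at most $2\delta$.

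At most $R$ rounds of the epoch suspend a new stratum. Consider an overflowing round that suspends none. Put $y_r=\beta\hat n_r/a_r$, which is $0$ for a suspended stratum. For $x\ne x_0$ we have $\sum_{e\ni x}c_a(e)=c_a(x)$, so (2) gives

$$\sum_ry_r=\frac\beta{2m}\sum_{x\in\mathcal X}\frac{\sum_{e\ni x}c_a(e)}{c_a(x)}\ge\frac{\beta T}{2m}\ge1.$$

Each finite weight is multiplied by $1-\beta+y_r\ge(1-\beta)(1+y_r)$. Since $\prod_r(1+y_r)\ge2$, the round raises $\Phi$ by at least $\ln2-2\delta$.

The number of overflows is therefore at most $R+(R\ln B+2\delta K)/\ln2$. Since $R\ln B\le\delta K$ and $\ln B>2$, this is at most $(1/2+3/\ln2)\delta K<5\delta K$. ∎

**Lemma 3.** *The selected round is revealing with probability at most $2\delta$.*

*Proof.* Let $\mathcal U$ be the event that $\hat n_r\le RNn_r/\delta$ for all strata in all rounds. By (6), Markov's inequality and a union bound, $\Pr[\mathcal U]\ge1-\delta$.

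In the bounded setting, $Bs_r=B\ge RNn_r/\delta$. On $\mathcal U$ no stratum is ever suspended, so no round is revealing.

In the size-free setting, suppose stratum $r$ makes some round revealing. From then on $z_r\ge\eta n_r/N$. In every later epoch,

$$Bs_r\ge\frac{2mR^2N^2}{\epsilon\delta^2}\cdot\frac{\eta n_r}N=\frac{RNn_r}\delta.$$

On $\mathcal U$, stratum $r$ is therefore not suspended in any later epoch. So each stratum causes revealing rounds in at most one epoch, and at most $R\le\delta P$ epochs contain a revealing round. The selected round is uniform and independent of the tours, which gives the claim. ∎

**Lemma 4.** *If $h\le H$, a given round is simultaneously inaccurate, non-overflowing and non-revealing with probability at most $4\delta$.*

*Proof.* Let $a$ be the weights at the start of the round. For the analysis only, define finite weights $a^\circ$ by replacing each $a_r=\infty$ with $n_r$. Write $c=c_a$ and $c^\circ=c_{a^\circ}$. Let $\mu^\circ$ and $\nu^\circ$ be the estimates (2) for $f$ and for $\|f\|$, computed from the same $m$ complete $a^\circ$-tours.

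*Step 1: $\mu^\circ$ is accurate.* Fix a nonempty stratum $r$ and let $\bar a_r$ equal $a_r$ if it is finite, and $0$ otherwise. At the start of an epoch, (6) gives $\mathbb E\bar a_r=\mathbb Ez_r\le1+n_r\le2n_r$. A round replaces $\bar a_r$ by at most $(1-\beta)\bar a_r+\beta\hat n_r$. By induction, $\mathbb E\bar a_r\le2n_r$ in every round, and so $\mathbb Ea_r^\circ\le3n_r$.

If $r$ is a smallest stratum containing $e$, then $1/c^\circ(e)\le a_r^\circ$. Hence $\mathbb E[1/c^\circ(e)]\le3n(e)$. Using the fixed flow that attains $h$, we get $\mathbb E\mathcal R_{a^\circ}\le3h$. Apply Lemma 1(b) conditionally on the earlier rounds, and then Markov's inequality:

$$\Pr\Big[\|\mu^\circ-\mu\|>\frac\epsilon2\|f\|_1\Big]\le\frac{8(1+3h)}{m\epsilon^2}\le\delta,\qquad\Pr\Big[\nu^\circ>\frac{\|f\|_1}{2\delta}\Big]\le2\delta.\tag{7}$$

*Step 2: a coupling.* Let $b=c^\circ-c\ge0$, on edges and on vertices. At a vertex with $c(x)>0$, an $a^\circ$-step is a mixture. With probability $c(x)/c^\circ(x)$ it is an $a$-step, including the option of ending the tour. Otherwise it crosses $e\ni x$ with probability $b(e)/b(x)$.

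Generate the $m$ complete $a$-tours, and mark each visit to a vertex $x$ independently with probability $b(x)/c^\circ(x)$. Let each $a^\circ$-tour copy its $a$-tour until the first mark. There it takes a step of the second kind, and afterwards it continues independently. This produces $m$ independent $a^\circ$-tours.

*Step 3: comparison.* Suppose the round is neither overflowing nor revealing. This event does not depend on the marks. Then $\mathcal X$ contains all visits of the $a$-tours, and by (2),

$$\sum_{x\in\mathcal X}\frac{b(x)}{c(x)}=2m\sum_{r:\,a_r=\infty}\frac{\hat n_r}{n_r}\le2mR\eta=\epsilon\delta.\tag{8}$$

So, given the $a$-tours, some visit is marked with probability at most $\epsilon\delta\le\delta$.

If no visit is marked, the two families of tours coincide and their estimates differ only in the denominators. By (8), each $x\in\mathcal X$ satisfies

$$0\le\frac1{c(x)}-\frac1{c^\circ(x)}=\frac{b(x)}{c(x)}\cdot\frac1{c^\circ(x)}\le\frac{\epsilon\delta}{c^\circ(x)}.$$

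Hence $\|\hat\mu_a(\mathcal X;f)-\mu^\circ\|\le\epsilon\delta\nu^\circ$. Outside the two events in (7), the error of the round is then at most $\epsilon\|f\|_1$. The exceptional probabilities sum to $\delta+\delta+2\delta$. ∎

*Proof of Theorem 1.* By Lemmas 2–4, the selected round is inaccurate with probability at most $5\delta+2\delta+4\delta=11\delta$. Each round makes at most $T+1$ queries, and substituting the parameters into $N(T+1)$ gives both bounds. The last assertion is Lemma 1(a). ∎

### C.3 Proof of Corollary 1

For $F\subseteq\mathcal E$, let $\mu_F=\sum_{e\in F}f(e)$ and let $\hat\mu_F$ be the part of $\hat\mu$ contributed by $F$. Lemma 1(a) gives $\mathbb E\hat\mu_F\le\mu_F$. The chosen edge lies in $F$ with probability at most

$$\Pr[\hat\mu<(1-\epsilon)\mu]+\frac{\mathbb E\hat\mu_F}{(1-\epsilon)\mu}\le11\delta+\frac{\mu_F}\mu+2\epsilon.\qquad∎$$

## D Proofs for Section 5

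### D.1 Proof of Theorem 2

Let $W$ be the largest integer with $2W\lceil3\log_2W\rceil\le R$, so $W=\Theta(R/\log R)$. Put

$$\ell=\lceil3\log_2W\rceil,\qquad d=\Big\lfloor\frac{HW}{200\epsilon^2\ell}\Big\rfloor-2,\qquad q=\Big\lfloor\frac W{2\ell}\Big\rfloor.$$

For $R_0$ large enough, $d=\Theta(HW/(\epsilon^2\ell))$ and $q=\Theta(W/\ell)$.

**The trees.** Start with $W$ complete binary trees of depth $\ell$, whose vertices we call *nodes*. In each tree choose a uniform leaf, and call the nodes on the path from the root to that leaf *hidden*.

Remove the two child edges of every internal node $u$ and give $u$ instead $d$ new neighbors, its *spokes*. Join a uniformly random ordered pair of distinct spokes to the two children. These $d+2$ edges form the *cell* of $u$.

Join the seed to the $W$ roots and to $W$ further vertices, the *hubs*. Let $E_0$ be the number of edges so far, and put

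$$M_0=\lceil E_0^2/\epsilon\rceil,\qquad M_1=\lceil4\epsilon M_0\rceil\le5\epsilon M_0.$$

To form $\mathcal G^-$, attach $M_0$ pendant edges to each hub. To form $\mathcal G^+$, also attach $M_1$ pendant edges to each hidden leaf. We call all these attached edges *padding*. Each vertex is named by the sequence of port numbers leading to it from the seed.

Both graphs are trees with $(RH/\epsilon)^{O(1)}$ edges. The ratio of their edge counts is $1+WM_1/(E_0+WM_0)\ge1+3\epsilon$. Since $(1+3\epsilon)(1-\epsilon)>1+\epsilon$, no output is accurate for both.

**The strata.** Give the roots $W$ fixed distinct colors. At each depth $1,\dots,\ell-1$, independently, take $2W$ new colors in uniformly random order.

* The first $W$ colors are *private*. The $i$th goes to the hidden node of tree $i$.
* The other $W$ colors are *common*. Each remaining node at that depth receives an independent uniform common color.

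Spokes take the color of their node. Three more colors are used: one for the seed, one for the hubs and their padding neighbors, and one for the depth-$\ell$ nodes and their padding neighbors.

Let $\rho$ number the colors, with the seed first and the rest in order of depth. There are at most $2W\ell\le R$ values. Every vertex other than the seed either has a neighbor with smaller $\rho$ or is adjacent to a vertex of its own color that does. So the stratification is ergodicity-preserving. The cell of each hidden internal node is an entire stratum, of size $d+2$.

**The resistance.** In a tree the flow is unique, and $|\theta(e)|$ is at most the fraction of edges at or beyond $e$. The padding edges form at most two strata and contribute at most $1$ to the energy.

Every other edge has $n(e)\le E_0$ and $|\theta(e)|\le\theta_1(e)+E_0/|\mathcal E|$, where $\theta_1(e)$ is the number of padding edges beyond $e$ divided by $|\mathcal E|$. The function $\theta_1$ is

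* at most $1/W$ on the $2W$ seed edges, which form one stratum;
* at most $5\epsilon/W$ on the $2\ell W$ edges between the roots and the hidden leaves;
* zero elsewhere.

Since $|\mathcal E|\ge E_0^2$, both graphs satisfy

$$h\le1+2\Big(4+\frac{50\epsilon^2\ell(d+2)}W\Big)+\frac{2E_0^4}{|\mathcal E|^2}\le11+\frac H2\le H.$$

**Few nodes are opened.** Run an algorithm limited to $Q\le qd/80$ queries on $\mathcal G^-$. A non-root node is *opened* when the spoke leading to it is queried.

Condition on the colors, the hidden leaves and the algorithm's coins. While fewer than $d/2$ spokes of a node have been queried, a query to one of its spokes opens a new child with conditional probability at most $4/d$. At most $2Q/d$ nodes ever have $d/2$ or more spokes queried, and each has two children. The expected number of opened nodes is thus at most $8Q/d\le q/10$. With probability at least $9/10$, at most $q$ nodes are opened.

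**The colors give little guidance.** Now fix the coins and the spoke positions. The next node opened is then determined by the colors seen so far. Let the *transcript* be the first $q$ opened nodes with their colors, or all of them if fewer are opened.

Let $\mathbb P$ be the law of the hidden leaves and colors. Let $\mathbb P_i$ be the law in which the hidden nodes of tree $i$ at depths $1,\dots,\ell-1$ receive independent common colors instead. Under $\mathbb P_i$ the transcript is independent of the $i$th hidden leaf, so it contains that leaf with probability at most $q/2^\ell$.

To compare the two laws, fix the hidden leaves and a transcript of positive $\mathbb P$-probability. Suppose that at some depth in $\{1,\dots,\ell-1\}$ it contains $j$ hidden nodes and $t$ other nodes, and that the latter show $b\le q$ distinct colors. Write $(x)_b$ for the falling factorial. Under $\mathbb P$, this pattern of equal colors has probability $(W)_b/W^t$. Given the pattern, the color names form a uniform injection. So the observed colors have probability

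$$\frac{(W)_b}{W^t}\cdot\frac1{(2W)_{b+j}}.$$

Under $\mathbb P_i$ the probability is the same, unless the transcript includes the hidden node of tree $i$ at this depth. In that case the first factor becomes $(W)_{b+1}/W^{t+1}$, which multiplies the probability by $1-b/W\ge1-1/(2\ell)$.

The depths are independent, and $(1-1/(2\ell))^\ell\ge1/2$. Hence, given the hidden leaves, each transcript is at most twice as likely under $\mathbb P$ as under $\mathbb P_i$. Summing over $i$, the transcript contains a hidden leaf with $\mathbb P$-probability at most $2Wq/2^\ell\le1/(W\ell)\le1/10$.

**Conclusion.** With probability at least $4/5$, no hidden leaf is opened. In that case the runs on $\mathcal G^-$ and $\mathcal G^+$ coincide, and at most one is accurate. The two success probabilities therefore sum to at most $6/5<4/3$. A correct algorithm needs

$$Q>\frac{qd}{80}=\Omega\Big(\frac{HW^2}{\epsilon^2\ell^2}\Big)=\Omega\Big(\frac{R^2H}{\epsilon^2\log^4R}\Big).\qquad∎$$

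### D.2 Proof of Theorem 3

**The graphs.** Let $\mathsf A$ be a complete binary tree of depth $2t$ rooted at the seed, and let $y$ be one of its $2^t$ vertices at depth $t$. Root a complete 4-ary tree $\mathsf B$ of height $t$ at $y$. Identify its $4^t$ leaves with those of $\mathsf A$ by a fixed bijection, and call the result $\mathcal G_y^-$.

To obtain $\mathcal G_y^+$, also root a complete binary tree of height $t$ at each vertex of $\mathsf B$ of depth $2t-2$, where depth means distance from the seed. Call this forest $\mathsf C$.

All degrees are at most 7. The graph $\mathcal G_y^-$ has fewer than $4^{t+1}$ edges, and $\mathcal G_y^+$ has at least $2^{3t-4}$. For $t\ge8$ the ratio exceeds 4, so no output has relative error at most $1/2$ for both.

Stratum $j$ consists of the edges between depths $j-1$ and $j$. The parts $\mathsf A$, $\mathsf B$ and $\mathsf C$, where present, contribute $2^j$, $4^{j-t}\le2^j$ and $2^{j-2}$ edges. Thus $n_j\le3\cdot2^j$.

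**(a)** In either graph, choose a uniform edge and a uniform endpoint of it. This endpoint has law $\sigma$. Reach it by a walk $\Gamma$ defined as follows.

* If the edge lies in $\mathsf A$, descend $\mathsf A$.
* If it lies in $\mathsf B$, choose a uniform leaf of $\mathsf B$ below it. Descend $\mathsf A$ to that leaf and climb $\mathsf B$.
* If it lies in $\mathsf C$, choose a uniform leaf of $\mathsf B$ below the root of its tree. Descend $\mathsf A$ to that leaf, climb two edges of $\mathsf B$, and descend $\mathsf C$.

The walk has at most $4t$ edges and uses at most one edge of each part in each stratum. By symmetry, edges in the same part and stratum are equally likely to be used.

An edge of stratum $j$ in $\mathsf A$, in $\mathsf C$, or in the last two levels of $\mathsf B$ is therefore used with probability at most $4\cdot2^{-j}\le12/n_j$. An edge of $\mathsf B$ in a stratum $j\le2t-2$ is used only if the chosen edge lies in $\mathsf B$ in a stratum at most $j$. There are fewer than $2\cdot4^{j-t}$ such choices. So each of the $4^{j-t}$ edges of $\mathsf B$ in stratum $j$ is used with probability at most $2/|\mathcal E|\le2/n_j$.

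Proposition 1(a) with $\kappa=12$ gives $h\le48t$. The bounded setting of Theorem 1 then gives $O(t^4\epsilon^{-2})$ queries.

**(b)** Choose $y$ uniformly and run a sequential algorithm limited to $Q$ queries. Until it queries $y$ or a vertex of depth $t+2$, it receives the answers of $\mathsf A$ alone, which do not depend on $y$. After a query at depth $t+2$ it may no longer query $y$. So it queries $y$ with probability at most $Q/2^t$.

If it never queries $y$, it can discover the interior of $\mathsf B$ only by querying a leaf at depth $2t$. After that it may not query depth $2t-2$. It therefore never queries a root of $\mathsf C$, and its runs on $\mathcal G_y^-$ and $\mathcal G_y^+$ coincide. The two success probabilities sum to at most $1+Q/2^t$, and reaching $4/3$ requires $Q\ge2^t/3$. ∎
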